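\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}

\title{Minimax Estimation of Irregular Optimal Transport Maps\\ between Smooth Densities}
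\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth distributions can be estimated in Wasserstein distance much faster than their empirical measures converge. Existing theory transfers these fast rates to optimal transport (OT) maps by assuming that the map is regular, which smoothness of the marginals does not guarantee. We show that this assumption is unnecessary under the transportation error of Nietert and Goldfeld. For every dimension, cost exponent $p\ge1$, and smoothness $s>0$, we determine up to logarithms the minimax risk of estimating an optimal kernel between two unknown $s$-H\"older densities, both with and without a lower bound on the densities. In all cases it matches the risk of estimating one marginal in $p$-Wasserstein distance. The main tool is a procedure which corrects an arbitrary pilot estimate of the source using fresh samples. It returns a kernel that is optimal between the true source and its image, up to any inverse polynomial, and whose image is as accurate as the pilot at fine scales and as an empirical measure at coarse scales. The same procedure gives a sharp reduction from OT map estimation to density estimation in total variation, valid for any model of the source.
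\end{abstract}

\section{Introduction}

An optimal transport (OT) map moves a source distribution $\mu$ onto a target $\nu$ at minimal cost, and in applications it must be learned from $n$ samples of each. Empirical measures on $\R^d$ converge in the $p$-Wasserstein distance $\Wp$ at the slow rate $n^{-1/d}$ when $d$ is large. A central aim of statistical OT is to do better by exploiting smoothness. For a single distribution, it is enough that its density be smooth \citep{NWB}. For maps, known results also ask for regularity of the unknown optimal map \citep{HR,Manole,BM}. Regularity theory can supply this when $p=2$ and the densities are positive. However, the map must jump if it sends a connected support onto a disconnected one, and for other costs even smooth positive densities need not give a regular map \citep{Loeper,LSW}.

\citet{NG} introduced a loss which remains meaningful in these situations. For a Markov kernel $\kappa$ with image $\kappa_\sharp\mu=\int\kappa_x\dd\mu(x)$, their \emph{transportation error} is
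\[
\cE_p(\kappa;\mu,\nu)=\Bigl[\Bigl(\iint\|x-y\|^p\dd\kappa_x(y)\dd\mu(x)\Bigr)^{1/p}-\Wp(\mu,\nu)\Bigr]_+ +\Wp(\kappa_\sharp\mu,\nu).
\]
It vanishes exactly at optimal kernels. They attain the rate $n^{-1/(d+2p)}$ with no regularity at all. They also attain the fast rates of smooth distribution estimation, but only by assuming a Lipschitz optimal kernel. Moreover, their Theorem~4 shows that in general a $\Wp$ estimate of $\mu$ with error $\rho$ can guarantee nothing better than $\cE_p\asymp\sqrt\rho$. This leaves a basic question: \emph{does smoothness of the marginals alone make the map as easy to estimate as the marginals?}

\subsection{Main Result and Contributions}

We prove that it does. Let $\Omega=[0,1]^d$. Write $\cH^s$ for the probability densities on $\Omega$ with $s$-H\"older norm at most $L$, and $\cH^s_+$ for those which are also bounded below by $1/L$. Set
\[
r_n^+=n^{-\frac{s+1}{2s+d}}+n^{-\frac12},\qquad
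r_n=n^{-\frac{s+1}{2s+d}}+n^{-\frac{1+s/p}{s+d}}+n^{-\frac1{2p}}.
\]
The symbol $\lessapprox$ denotes inequality up to a constant times a power of $\log n$.

\begin{theorem}[Minimax rates]\label{thm:main}
Fix $d\ge1$, $p\ge1$, $s>0$, and $L\ge L_0(d,s)$. Over estimators based on independent samples of size $n$ from $\mu$ and $\nu$,
\[
r_n\lesssim\inf_{\hat\kappa}\sup_{\mu,\nu\in\cH^s}\E[\cE_p(\hat\kappa;\mu,\nu)]\lessapprox r_n,
\qquad
r_n^+\lesssim\inf_{\hat\kappa}\sup_{\mu,\nu\in\cH^s_+}\E[\cE_p(\hat\kappa;\mu,\nu)]\lessapprox r_n^+.
\]
The lower bounds hold even if $\nu$ is known. They also hold for estimating a single member of the class under $\Wp$.
\end{theorem}

For $p\ge2$, the first term of $r_n$ is negligible and $r_n$ is the rate in Corollary~2 of \citet{NG}, now with no assumption on the kernel. For $d>2p$, both rates improve polynomially on what earlier tools give without such an assumption. For example, take $d=10$ and $s=p=2$. The rounding estimator of \citet{NG} gives $n^{-1/14}$, as does their TV stability lemma applied to a density estimator, and a recent identity of \citet{Xu} gives $n^{-1/10}$. The minimax rate is $n^{-1/6}$, or $n^{-3/14}$ for positive densities.

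The difficulty is that an irregular kernel may turn errors at fine scales of the source into errors at coarse scales of the target, which are the expensive ones under $\Wp$. Fresh samples can detect coarse errors of a given kernel, but repairing them changes the kernel and creates new errors. Section~\ref{sec:correct} gives a procedure which removes them at a logarithmic cost in samples (Theorem~\ref{thm:correct}). It works for any bounded cost and uses no geometry.

Section~\ref{sec:pilot} converts its guarantees into Wasserstein bounds. One consequence applies to every statistical model of the source (Theorem~\ref{thm:tv}). If $\mu$ can be estimated to within $\eta$ in total variation (TV), then for $d>2p$ the price of not knowing $\mu$ is $n^{-1/d}\eta^{1/p-2/d}$, and this is sharp for every $\eta\in[n^{-1/2},1]$.

Section~\ref{sec:holder} proves Theorem~\ref{thm:main}. For $p=2$, we also show that the estimator can be taken to be the gradient of a convex function, and that it attains the same rate in $L^2(\mu)$ whenever the Brenier map happens to be regular.

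\paragraph{Related work.}
The minimax theory of Brenier maps under $L^2$ loss began with \citet{HR}; see also \citet{Deb}, \citet{PNW} and \citet{Manole}. \citet{BM} reduce map estimation to distribution estimation when the Brenier potential is smooth and strongly convex. \citet{Bal} shows that under $L^2$ loss this equivalence can fail without stability, even for a known source. Under $\cE_p$ a known source makes the reduction immediate, and the unknown source is the whole difficulty.

\citet{Xu} proves that adding one point to an optimal assignment, a construction also used by \citet{Ndiaye}, gives an optimal map from $\mu$ onto the target points with Dirichlet weights. Although not stated in terms of $\cE_p$, this yields the rate $n^{-1/(d\vee2p)}$ up to logarithms. We therefore regard the case without smoothness as known. That map takes only $n$ values, so it cannot beat $n^{-1/d}$ when the target has a bounded density. The exponents in $r_n$ and $r_n^+$ come from the work of \citet{NWB} on distribution estimation. Their upper bounds for vanishing densities cover part of the parameter range, and we prove the version that we need.

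Our procedure combines several known ideas. Its inner loop is a form of approachability \citep{Blackwell} or defensive forecasting \citep{Vovk}, run on dual potentials as in stochastic OT solvers \citep{Genevay}, with the multiplicative update of \citet{CMS}. Its outer loop is modeled on cost scaling \citep{GT} and on recursive regularization for making stochastic gradients small \citep{AZ}. Our pilot is a minimum distance estimator in the style of \citet{Yatracos}, and our treatment of zeros of the density uses charts in the spirit of \citet{Yomdin}.

\subsection{Preliminaries}

\paragraph{Notation.}
We write $\lambda(\phi)=\int\phi\dd\lambda$ and identify densities with their measures. The $s$-H\"older norm is the maximum of the sup norms of the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older constants of those of order $k$. Implied constants and powers of $\log n$ may depend on $d,p,s,L$ and on fixed exponents $q,B$, and $n$ is taken large. Let $\cD_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, and put $J=\lceil\log_2n\rceil$ and $\cD=\bigcup_{j\le J}\cD_j$. We use $\Wp$ for any two measures of equal mass.

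The \emph{Monge gap} \citep{UC} is $\cM_p(\kappa;\mu)=\iint\|x-y\|^p\dd\kappa_x\dd\mu-\Wp(\mu,\kappa_\sharp\mu)^p$. As observed by \citet{NG}, the triangle inequality gives
\begin{equation}\label{eq:gap}
\cE_p(\kappa;\mu,\nu)\le\cM_p(\kappa;\mu)^{1/p}+2\Wp(\kappa_\sharp\mu,\nu).
\end{equation}

\paragraph{Two notions of closeness.}
For finite measures $\alpha,\beta$, an exponent $q\ge1$, and a family $\cQ$ of disjoint sets, define
\[
\Delta_q(\alpha,\beta)=\int\Bigl|\frac{\mathrm d(\alpha-\beta)}{\mathrm d(\alpha+\beta)}\Bigr|^q\dd(\alpha+\beta),
\qquad
\Delta_q(\alpha,\beta;\cQ)=\sum_{A\in\cQ}\frac{|\alpha(A)-\beta(A)|^q}{(\alpha(A)+\beta(A))^{q-1}},
\]
with $0/0=0$. Thus $\Delta_1$ is twice the TV distance, and $\Delta_2$ is comparable to squared Hellinger distance. Each $\Delta_q$ is a symmetric $f$-divergence, so it contracts under kernels and dominates $\Delta_q(\cdot,\cdot;\cQ)$. Both quantities are nonincreasing in $q$.

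We say that $\lambda$ and $\nu$ \emph{$\theta$-agree} on a set $A$ if $|\sqrt{\lambda(A)}-\sqrt{\nu(A)}|\le\sqrt\theta$. In that case
\begin{equation}\label{eq:agree}
|\lambda(A)-\nu(A)|\le\theta+2\sqrt{\theta\nu(A)},\qquad
|\lambda(A)-\nu(A)|^2\le2\theta\,(\lambda+\nu)(A).
\end{equation}

\paragraph{Known results.}
A set has \emph{complexity} at most $b$ if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. The complexity of a map is that of its graph. By the Tarski--Seidenberg theorem, bounded complexity is preserved by a bounded number of compositions, images and preimages. We use the following four results.

\begin{fact}[\citealp{WB}, Proposition 1]\label{f:dyadic}
For $\lambda,\nu\in\cP(\Omega)$, we have $\Wp(\lambda,\nu)^p\lesssim2^{-Jp}+\sum_{j=1}^J2^{-jp}\Delta_1(\lambda,\nu;\cD_j)$.
\end{fact}

\begin{fact}[A consequence of \citealp{NWB}, Proposition 1]\label{f:linear}
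If $f_0,f_1$ are probability densities on $\Omega$ and $f_0\ge1/M$, then $\Wp(f_0,f_1)\lesssim_M\|f_0-f_1\|_\infty$.
\end{fact}

\begin{fact}[Relative deviations; see \citealp{BBL}, Theorem 5.1]\label{f:vc}
Fix $b$. Sets of complexity at most $b$ form a VC class. Hence, with probability at least $1-1/n$, a distribution and its $n$-sample empirical measure $O_b(\log n/n)$-agree on all of them.
\end{fact}

\begin{fact}[L-regular cells; \citealp{Kurdyka}, and \citealp{KP} for families]\label{f:cells}
For $d\ge2$ and each $b$ there is a constant $C$ with the following property. Every bounded $S\subset\R^d$ of complexity at most $b$ contains at most $C$ disjoint cells which cover it up to a null set. In suitable orthonormal coordinates, each cell is $\{(x',t):x'\in V,\ \xi_0(x')<t<\xi_1(x')\}$, where $V$ is open and $\xi_0<\xi_1$ are $C^1$ functions whose gradients and complexities are bounded by $C$.
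\end{fact}

\section{Correcting a Pilot Estimate}\label{sec:correct}

We first work on finite sets $\cX,\cY$, whose sizes will not enter the bounds. We are given a cost $c:\cX\times\cY\to[0,1]$, a target $\nu$, a nonempty family $\cA$ of \emph{test sets} in $\cY$, and $n$ i.i.d.\ samples from an unknown source $\mu$. We also have a fixed \emph{pilot} $\tilde\mu$ and a number $a>0$ with $\Delta_q(\mu,\tilde\mu)\le a$. For a potential $\phi:\cY\to\R$, define the reduced cost
\[
c^\phi(x,y)=c(x,y)+\phi(y)-\min_{z\in\cY}\{c(x,z)+\phi(z)\}\ \ge0 .
\]
It differs from $c$ by functions of one variable. Hence $\iint c^\phi\dd\kappa_x\dd\mu$ bounds the suboptimality of $\kappa$ among all kernels from $\mu$ to $\kappa_\sharp\mu$.

Fix an integer $1\le K\le n$ and $\delta\in(0,1)$, and set
\begin{gather*}
C_1=4^{q-1}+1,\qquad C_2=21+2C_1,\qquad \Lambda=10C_2K,\\
m=\lfloor n/K\rfloor,\qquad \ell=\log\frac{2K(|\cA|+1)}{\delta},\qquad \tau=\frac\ell m,\qquad \theta=\Lambda^2\tau .
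\end{gather*}

\begin{theorem}[Pilot correction]\label{thm:correct}
Suppose that $\theta\le1$. With probability at least $1-\delta$, the procedure below returns a kernel $\kappa$ and a potential $\phi$ such that
\begin{enumerate}
\item[(i)] $\iint c^\phi\dd\kappa_x\dd\mu\le2^{-K}$;
\item[(ii)] $\Delta_q(\kappa_\sharp\mu,\nu)\le\Lambda^qa$;
\item[(iii)] $\kappa_\sharp\mu$ and $\nu$ $\theta$-agree on every $A\in\cA$.
\end{enumerate}
\end{theorem}

The optimal kernel from $\tilde\mu$ to $\nu$ already satisfies (i) and (ii), while (iii) is the accuracy of an empirical measure of $\nu$. The content of the theorem is that one kernel achieves all three.

\paragraph{The procedure.}
Let $q'=q/(q-1)$, reading $|\psi|^{q'}$ as $0$ when $q=1$. Define
\[
\Psi=\bigl\{\psi\in\R^\cY:\|\psi\|_\infty\le\Lambda^{1-q},\ \nu(|\psi|^{q'})\le a\bigr\},\qquad
\gamma_A=\Lambda^{-1}\wedge\sqrt{\tau/\nu(A)}.
\]
We measure the fine and coarse errors of $\lambda\in\cP(\cY)$ by the convex functions
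\[
F(\lambda)=\frac1a\max_{\psi\in\Psi}(\lambda-\nu)(\psi),\qquad
G(\lambda)=\frac1\tau\max_{A\in\cA}\gamma_A|\lambda(A)-\nu(A)| .
\]
For a tolerance $t\ge0$, let $E_t$ be the list consisting of the zero function and the $2|\cA|$ functions $\pm\gamma_A(\mathbf 1_A-\nu(A))-t\tau$. Let $\cV_t$ be the convex hull of $0$ and the functions $(\psi-\nu(\psi))/a-t$, $\psi\in\Psi$. Then
\begin{equation}\label{eq:support}
\max_{e\in E_t}\lambda(e)/\tau=[G(\lambda)-t]_+,\qquad
\max_{v\in\cV_t}\lambda(v)=[F(\lambda)-t]_+ .
\end{equation}

Start from $c_0=c$. In stage $k=0,\dots,K-1$, put $t=t_k=10C_2k$ and $\rho=\rho_k=2^{-k}/(4C_2)$, and take a fresh batch of samples $X_1,\dots,X_m$. For $j=1,\dots,m$:
\begin{enumerate}
\item Set $w_j=\tau^{-1}\sum_{e\in E_t}\pi_j(e)\,e$, with probability weights $\pi_j(e)\propto\prod_{i<j}(1+e(Z_i))$.
\item Compute a saddle point $(\kappa_j,v_j)$ of the bilinear problem
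\[
\min_\kappa\max_{v\in\cV_t}\iint\bigl[c_k(x,y)+\rho w_j(y)+\rho v(y)\bigr]\dd\kappa_x(y)\dd\tilde\mu(x).
\]
Where $\tilde\mu(x)>0$, the measure $(\kappa_j)_x$ is supported on minimizers of $c_k(x,\cdot)+\rho(w_j+v_j)$. Choose it to have this property at all other $x$ too.
\item Draw $Z_j\sim(\kappa_j)_{X_j}$.
\end{enumerate}
End the stage by setting $\kappa^{(k+1)}=\frac1m\sum_j\kappa_j$, $\phi_k=\frac1m\sum_j(w_j+v_j)$, and $c_{k+1}=c_k^{\rho_k\phi_k}$. The output is $\kappa=\kappa^{(K)}$ and $\phi=\sum_k\rho_k\phi_k$.

\medskip
The proof is in Appendix~\ref{app:correct}. The samples set prices $w_j$ against coarse errors, and the pilot sets prices $v_j$ against fine errors. The kernel from the previous stage certifies that tolerance $t$ is attainable at reduced cost $2^{-k}$. This forces the new kernel to have errors at most $t+O(1)$, while its reduced cost for the updated prices is half as large. Thus the cost decreases geometrically and the errors grow only linearly.

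To use the theorem on $\Omega$, say that $\lambda$ is \emph{$(q,a)$-close to $\nu$ on $\cA$} if
\begin{itemize}
\item $\lambda$ and $\nu$ $\theta$-agree on every $A\in\cA$, for some $\theta\lessapprox1/n$, and
\item $\Delta_q(\lambda,\nu;\cQ)\lessapprox a$ for every disjoint subfamily $\cQ\subseteq\cA$.
\end{itemize}

\begin{corollary}[Correction on the cube]\label{cor:cube}
Fix $B\ge1$. Let $\mu,\tilde\mu,\nu\in\cP(\Omega)$ with $\Delta_q(\mu,\tilde\mu)\le a$, and let $\cA$ consist of at most $n^B$ Borel sets. From $\tilde\mu,\nu,a,\cA$ and $n$ samples of $\mu$, one can construct a kernel $\kappa$ such that, with probability at least $1-1/n$, $\cM_p(\kappa;\mu)\le n^{-B}$ and $\kappa_\sharp\mu$ is $(q,a)$-close to $\nu$ on $\cA$.
\end{corollary}

\begin{proof}
Round the source and pilot to a grid $\cX$ of mesh $n^{-B-1}$, which does not increase $\Delta_q$. Let $\cY$ contain one point from each atom of the algebra generated by $\cA$, and round $\nu$ onto $\cY$. This preserves the mass of each test set. Apply Theorem~\ref{thm:correct} with $c=d^{-p/2}\|x-y\|^p$, $K=\lceil(B+1)\log_2n\rceil$ and $\delta=1/n$. Then $\Lambda\lesssim\log n$ and $\theta\lesssim\log^4n/n$. Precompose the resulting kernel with the rounding map. Since $c^\phi$ is Lipschitz in $x$ uniformly in $\phi$, its mean is still $O(n^{-B-1})$.
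\end{proof}

\section{Estimation from an Arbitrary Density Estimator}\label{sec:pilot}

The two parts of closeness complement each other. At scale $2^{-j}$, agreement bounds the mass discrepancy by about $\sqrt{2^{jd}/n}$, which is useful for small $j$. The $\Delta_q$ bound is the same at all scales, which is useful for large $j$. Appendix~\ref{app:interp} combines them as follows.

\begin{proposition}[From closeness to $\Wp$]\label{prop:interp}
Let $\lambda,\nu\in\cP(\Omega)$.
\begin{enumerate}
\item[(a)] If $\lambda$ is $(1,\eta)$-close to $\nu$ on $\cD$, where $\eta\in[n^{-1/2},1]$, then $\Wp(\lambda,\nu)\lessapprox n^{-1/(d\vee2p)}\eta^{[1/p-2/d]_+}$.
\item[(b)] If $\nu\in\cH^s_+$ and $\lambda$ is $\bigl(p,n^{-\frac{ps}{2s+d}}\bigr)$-close to $\nu$ on $\cD$, then $\Wp(\lambda,\nu)\lessapprox r_n^+$.
\item[(c)] For each $\nu\in\cH^s$ there is a family $\cA_\nu$ of at most $n^{d+1}$ sets, of complexity bounded in terms of $d$ and $s$, such that if $\lambda$ is $\bigl(\frac{2s+d}{s+d},n^{-\frac s{s+d}}\bigr)$-close to $\nu$ on $\cA_\nu$, then $\Wp(\lambda,\nu)\lessapprox r_n$.
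\end{enumerate}
\end{proposition}

No smoothness is required of $\lambda$. This matters because $\lambda$ will be the image of $\mu$ under an irregular kernel. Part (a) already gives a general reduction.

\begin{theorem}[Reduction to TV estimation]\label{thm:tv}
Let $\mu,\nu\in\cP(\Omega)$ and $\eta\in[n^{-1/2},1]$. Given $\eta$, estimates $\tilde\mu,\tilde\nu\in\cP(\Omega)$ with $\|\mu-\tilde\mu\|_\tv\le\eta$, and $n$ fresh samples from $\mu$, one can construct $\hat\kappa$ with
\[
\E[\cE_p(\hat\kappa;\mu,\nu)]-2\Wp(\tilde\nu,\nu)\ \lessapprox\ n^{-\frac1{d\vee2p}}\,\eta^{[\frac1p-\frac2d]_+}.
\]
For fixed $d$ and $p$, the construction solves at most $n$ linear programs with $n^{O(1)}$ variables and constraints. For every such $\eta$, no estimator improves on the right side by more than a constant factor in the worst case, even when $\tilde\nu=\nu$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:cube} with target $\tilde\nu$, $\cA=\cD$, $q=1$, $a=2\eta$ and $B=p+d$. Then use Proposition~\ref{prop:interp}(a) and \eqref{eq:gap}. The failure event contributes $O(1/n)$. When $q=1$ the set $\Psi$ is a box, so Step 2 is a linear program. The lower bound is proved in Appendix~\ref{app:lower}.
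\end{proof}

For $d>2p$, the rate is a weighted geometric mean of $\eta^{1/p}$, which TV stability gives for the uncorrected pilot, and the parametric rate $n^{-1/(2p)}$. In particular, \emph{any} polynomial TV rate for the source gives a polynomial gain over $n^{-1/d}$. For instance, a class with TV metric entropy $O(\varepsilon^{-\gamma})$ admits $\eta\lesssim n^{-1/(2+\gamma)}$ \citep{Yatracos}. This covers smooth densities on a fixed lower-dimensional face of $\Omega$, from which optimal transport may have to split mass.

\section{Minimax Rates for H\"older Densities}\label{sec:holder}

To reach the rates of Theorem~\ref{thm:main} we need pilots with the finer guarantees in Proposition~\ref{prop:interp}(b,c). Let $\cS$ be the class of subsets of $\Omega$ with complexity at most $b_0$. Here $b_0=b_0(d,s)$ is large enough for $\cS$ to contain $\cD$, every $\cA_\nu$, and every intersection of a cube with two polynomial inequalities of degree less than $s$. Given an empirical measure $\hat\mu_n$, let $\tilde\mu$ minimize
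\[
\sup_{A\in\cS}\bigl|\sqrt{\tilde\mu(A)}-\sqrt{\hat\mu_n(A)}\bigr|
\]
to within $n^{-1/2}$ over the model $\cH^s$ or $\cH^s_+$. We choose it from a countable uniformly dense subset, so that all later choices are measurable.

\begin{lemma}[Pilot accuracy]\label{lem:pilot}
Let $\mu$ belong to the model. With probability at least $1-1/n$, $\tilde\mu$ and $\mu$ $O(\log n/n)$-agree on all of $\cS$, and
\[
\Delta_{\frac{2s+d}{s+d}}(\tilde\mu,\mu)\lessapprox n^{-\frac s{s+d}}\quad\text{for }\cH^s,\qquad
\Delta_p(\tilde\mu,\mu)\lessapprox n^{-\frac{ps}{2s+d}}\quad\text{for }\cH^s_+ .
\]
\end{lemma}

The proof is in Appendix~\ref{app:pilot}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Consider $\cH^s$. Build $\tilde\nu$ from the target sample and $\tilde\mu$ from half of the source sample. Condition on these estimates, and suppose that the conclusions of Lemma~\ref{lem:pilot} hold for both. Since $\cA_\nu\subset\cS$, Proposition~\ref{prop:interp}(c) gives $\Wp(\tilde\nu,\nu)\lessapprox r_n$.

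Apply Corollary~\ref{cor:cube} to the other half of the source sample, with pilot $\tilde\mu$, target $\tilde\nu$, tests $\cA_{\tilde\nu}$, $B=p+d+1$, and $(q,a)$ as in Lemma~\ref{lem:pilot}. The resulting kernel has $\cM_p(\hat\kappa;\mu)\le n^{-p}$. As $\tilde\nu\in\cH^s$, Proposition~\ref{prop:interp}(c) applies again and gives $\Wp(\hat\kappa_\sharp\mu,\tilde\nu)\lessapprox r_n$. Now use \eqref{eq:gap}. The failure events have probability $O(1/n)$, and $\cE_p\le2\sqrt d$ always. For $\cH^s_+$, use the tests $\cD$ and part (b) instead.
\end{proof}

The lower bounds are proved in Appendix~\ref{app:lower}. Since $B$ may be any larger constant, the Monge gap of our estimator can be made smaller than any given power of $n$. For the quadratic cost this lets us remove the randomness from the kernel; see Appendix~\ref{app:brenier}.

\begin{corollary}[Brenier map estimator]\label{cor:brenier}
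For $p=2$, the upper bounds of Theorem~\ref{thm:main} are attained by a map $\hat T=\nabla\hat\varphi$ with $\hat\varphi$ convex and piecewise affine. If the Brenier map $T^\star$ is the gradient of an $\alpha$-strongly convex and $\beta$-smooth function, the same estimator satisfies $\E\|\hat T-T^\star\|_{L^2(\mu)}\lessapprox\sqrt{\beta/\alpha}\,r_n$, with $r_n^+$ in place of $r_n$ for $\cH^s_+$.
\end{corollary}

\section{Discussion}

Under the transportation error, smooth marginals alone make OT maps as easy to estimate as distributions, up to logarithms. Regularity of the map is needed only to turn this guarantee into closeness to a particular optimizer. This is consistent with the $\sqrt\rho$ barrier of \citet{NG}, because our estimator consults the samples after choosing each kernel and does not rely on a $\Wp$ estimate of the source alone.

Several questions remain. We have not optimized the logarithmic factors, and our estimator uses $s$ and $L$. The correction step consists of finite convex programs, but their size has an exponent that grows with $d$, and we make no efficiency claim for the pilot of Section~\ref{sec:holder}. Finally, Theorem~\ref{thm:correct} holds for arbitrary costs and test sets, so other geometries require only a pilot and an analogue of Proposition~\ref{prop:interp}.

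\appendix

\section{Proofs for Section~\ref{sec:correct}}\label{app:correct}

We first bound the error made by using the pilot in Step 2.

\begin{lemma}[Pilot bias]\label{lem:bias}
If $\lambda,\tilde\lambda\in\cP(\cY)$ and $\Delta_q(\lambda,\tilde\lambda)\le a$, then $|(\lambda-\tilde\lambda)(v)|\le C_1+F(\lambda)/\Lambda$ for all $v\in\cV_t$.
\end{lemma}

\begin{proof}
It suffices to bound $|(\lambda-\tilde\lambda)(\psi)|/a$ for $\psi\in\Psi$. If $q=1$ this is at most $1$, so let $q>1$. Put $u=(\lambda-\tilde\lambda)/(\lambda+\tilde\lambda)$. Where $|u|>1/2$, we have $|u\psi|\le2^{q-1}|u|^q$. Where $|u|\le1/2$, we have $\lambda+\tilde\lambda\le4\lambda$ and
\[
|u\psi|\le4^{q-1}|u|^q+\tfrac14|\psi|^{q'},
\]
as one sees by comparing $|\psi|$ with $(4|u|)^{q-1}$. Integrating against $\lambda+\tilde\lambda$ gives
\[
|(\lambda-\tilde\lambda)(\psi)|\le4^{q-1}a+\lambda(|\psi|^{q'}).
\]
The bound $|\psi|\le\Lambda^{1-q}$ implies $\Lambda|\psi|^{q'}\le|\psi|$, so $\Lambda|\psi|^{q'}\in\Psi$. Therefore $\lambda(|\psi|^{q'})\le\nu(|\psi|^{q'})+aF(\lambda)/\Lambda\le a+aF(\lambda)/\Lambda$.
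\end{proof}

Next consider a single stage, conditionally on all earlier ones. Write $\lambda_j=(\kappa_j)_\sharp\mu$ and $\bar\lambda=\frac1m\sum_j\lambda_j$, and define the excess error
\[
V=[G(\bar\lambda)-t]_++\frac1m\sum_{j=1}^m[F(\lambda_j)-t]_+ .
\]

\begin{lemma}[Prices detect the excess error]\label{lem:regret}
With probability at least $1-\delta/K$,
\[
\frac1m\sum_{j=1}^m\lambda_j(w_j+v_j)\ge(1-4/\Lambda)V-C_2 .
\]
\end{lemma}

\begin{proof}
\emph{Coarse prices.} Recall that $t\le\Lambda$ and $\Lambda^2\tau\le1$. Hence each $e\in E_t$ satisfies $|e|\le2/\Lambda\le1/2$. Also
\[
\gamma_A^2\,\bar\lambda\bigl((\mathbf 1_A-\nu(A))^2\bigr)\le\gamma_A^2\bigl(2\nu(A)+|\bar\lambda(A)-\nu(A)|\bigr)\le\tau\bigl(2+G(\bar\lambda)/\Lambda\bigr).
\]
Since $t^2\tau^2\le\tau$, it follows that
\begin{equation}\label{eq:var}
\bar\lambda(e^2)\le\tau\bigl(6+2G(\bar\lambda)/\Lambda\bigr)\qquad\text{for all }e\in E_t .
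\end{equation}
Given the past, $w_j$ and $\lambda_j$ are fixed and $Z_j\sim\lambda_j$. We have $1+x\le\exp(x)$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. So each of the $2|\cA|+2$ nonnegative random variables
\[
\prod_{j=1}^m\frac{1+\tau w_j(Z_j)}{\exp(\tau\lambda_j(w_j))},\qquad
\prod_{j=1}^m\frac{\exp(\lambda_j(e-2e^2))}{1+e(Z_j)}\quad(e\in E_t)
\]
has mean at most $1$. By Markov's inequality, all of them are at most $\exp(\ell)$ with probability at least $1-\delta/K$. The definition of the weights gives the telescoping identity
\[
\prod_j(1+\tau w_j(Z_j))=\frac1{|E_t|}\sum_{e\in E_t}\prod_j(1+e(Z_j)).
\]
As $\log|E_t|\le\ell$, on this event every $e\in E_t$ satisfies
\[
\tau\sum_j\lambda_j(w_j)\ge\log\prod_j(1+e(Z_j))-2\ell\ge m\bar\lambda(e-2e^2)-3\ell .
\]
Divide by $m\tau=\ell$, and use \eqref{eq:support} and \eqref{eq:var}, to obtain
\[
\frac1m\sum_j\lambda_j(w_j)\ge[G(\bar\lambda)-t]_+-15-\frac{4G(\bar\lambda)}\Lambda\ge\Bigl(1-\frac4\Lambda\Bigr)[G(\bar\lambda)-t]_+-19 .
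\]

\emph{Fine prices.} Let $\tilde\lambda_j=(\kappa_j)_\sharp\tilde\mu$, so that $\Delta_q(\lambda_j,\tilde\lambda_j)\le a$. By the saddle point property, $v_j$ maximizes $\tilde\lambda_j(v)$ over $\cV_t$. Two applications of Lemma~\ref{lem:bias}, together with \eqref{eq:support}, give
\[
\lambda_j(v_j)\ge[F(\lambda_j)-t]_+-2C_1-\frac{2F(\lambda_j)}\Lambda\ge\Bigl(1-\frac2\Lambda\Bigr)[F(\lambda_j)-t]_+-2C_1-2 .
\]
Average over $j$ and add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Work on the event, of probability at least $1-\delta$, that Lemma~\ref{lem:regret} holds in every stage. Let $\kappa^{(0)}_x\equiv\nu$ and $\lambda^{(k)}=\kappa^{(k)}_\sharp\mu$. We prove by induction that
\begin{equation}\label{eq:ind}
\iint c_k\dd\kappa^{(k)}_x\dd\mu\le2^{-k},\qquad F(\lambda^{(k)})\vee G(\lambda^{(k)})\le t_k .
\end{equation}
This is clear for $k=0$. Assume it for some $k<K$ and consider stage $k$, in which $\bar\lambda=\lambda^{(k+1)}$. Put
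\[
D(\varphi)=\int\min_y\{c_k(x,y)+\rho\varphi(y)\}\dd\mu(x),\qquad
\bar C=\iint c_k\dd\kappa^{(k+1)}_x\dd\mu\ge0 .
\]
Each $(\kappa_j)_x$ is supported on minimizers for \emph{every} $x$. Hence $D(w_j+v_j)=\iint c_k\dd(\kappa_j)_x\dd\mu+\rho\lambda_j(w_j+v_j)$. By concavity of $D$ and Lemma~\ref{lem:regret},
\begin{equation}\label{eq:dual}
D(\phi_k)\ge\bar C+\rho\bigl((1-4/\Lambda)V-C_2\bigr).
\end{equation}
On the other hand, \eqref{eq:support} and \eqref{eq:ind} give $\lambda^{(k)}(\phi_k)\le0$, so
\[
D(\phi_k)\le\iint c_k\dd\kappa^{(k)}_x\dd\mu+\rho\lambda^{(k)}(\phi_k)\le2^{-k}=4C_2\rho .
\]
Since $\Lambda\ge40$, comparing these bounds shows that $V\le10C_2$. By convexity of $F$, both $F(\bar\lambda)$ and $G(\bar\lambda)$ are at most $t+V\le t_{k+1}$. Convexity and \eqref{eq:support} also give $\bar\lambda(\phi_k)\le V$. Using \eqref{eq:dual} again,
\[
\iint c_{k+1}\dd\kappa^{(k+1)}_x\dd\mu=\bar C+\rho\bar\lambda(\phi_k)-D(\phi_k)\le\rho\,(4V/\Lambda+C_2)\le2C_2\rho=2^{-k-1}.
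\]
This completes the induction.

Since $c_K=c^\phi$, claim (i) follows. Let $\lambda=\lambda^{(K)}$, so that $F(\lambda)\vee G(\lambda)\le t_K=\Lambda$. For (ii), suppose that $\Delta=\Delta_q(\lambda,\nu)>\Lambda^qa$. With $u=(\lambda-\nu)/(\lambda+\nu)$, the function $\psi=(a/\Delta)^{1-1/q}\operatorname{sign}(u)|u|^{q-1}$ then belongs to $\Psi$. This gives $F(\lambda)\ge(\Delta/a)^{1/q}>\Lambda$, a contradiction. For (iii), we have
\[
|\lambda(A)-\nu(A)|\le\Lambda\tau/\gamma_A=\theta\vee\sqrt{\theta\nu(A)} .
\]
This implies $\theta$-agreement, since $|\sqrt x-\sqrt y|$ is at most both $\sqrt{|x-y|}$ and $|x-y|/\sqrt y$.
\end{proof}

\section{Proofs for Section~\ref{sec:pilot}}\label{app:interp}

\subsection{Two geometric lemmas}

The first lemma sharpens Fact~\ref{f:dyadic} when one of the measures is comparable to Lebesgue measure.

\begin{lemma}\label{lem:multi}
Let $\alpha,\beta$ be finite measures on $\Omega$, where $\beta$ has a positive density whose supremum is at most $M$ times its infimum. For every $I\ge1$,
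\[
\Wp\bigl(\alpha,\alpha(\Omega)\beta(\cdot\,|\,\Omega)\bigr)^p\lesssim_MI^{p-1}\Bigl(2^{-Ip}\alpha(\Omega)+\sum_{i=1}^I2^{-ip}\Delta_p(\alpha,\beta;\cD_i)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\alpha_i=\sum_{Q\in\cD_i}\alpha(Q)\beta(\cdot\,|\,Q)$. Clearly $\Wp(\alpha,\alpha_I)^p\lesssim2^{-Ip}\alpha(\Omega)$. Fix $Q\in\cD_{i-1}$ with $\alpha(Q)>0$, and put $\varepsilon_Q=\sum_R|\alpha(R)-\beta(R)|$, where $R$ ranges over the children of $Q$. On $R$, the density of $\alpha_i$ is that of $\alpha_{i-1}$ multiplied by $\alpha(R|Q)/\beta(R|Q)$. Here $\beta(R|Q)\ge2^{-d}/M$, and
\[
|\alpha(R|Q)-\beta(R|Q)|\le\frac{2\varepsilon_Q}{\alpha(Q)\vee\beta(Q)} .
\]
Rescaling $Q$ to $\Omega$ and applying Fact~\ref{f:linear}, we get
\[
\Wp(\alpha_i|_Q,\alpha_{i-1}|_Q)^p\lesssim_M2^{-ip}\alpha(Q)\Bigl(\frac{\varepsilon_Q}{(\alpha+\beta)(Q)}\Bigr)^p\lesssim2^{-ip}\sum_R\frac{|\alpha(R)-\beta(R)|^p}{(\alpha+\beta)(R)^{p-1}} .
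\]
Sum over $Q$, and apply the triangle inequality along $\alpha,\alpha_I,\dots,\alpha_0$.
\end{proof}

The second lemma lets us use the first on level sets of polynomials, however thin they are. A \emph{chart} is an injective $C^1$ map $\chi:(0,1)^d\to\R^d$ with nonvanishing Jacobian such that its complexity, its Lipschitz constant, and $\sup|\det D\chi|/\inf|\det D\chi|$ are all $O(1)$.

\begin{lemma}\label{lem:charts}
Let $S\subset\R^d$ have complexity at most $b$ and lie in the ball of radius $R$ about the origin. There are $O(\log^{d-1}n)$ charts with disjoint images in $S$ which cover all of $S$ except for volume $O(n^{-2}\log^{d-1}n)$. All constants depend only on $d,b,R$.
\end{lemma}

\begin{proof}
For $d=1$, the set $S$ is a union of boundedly many intervals and points, and affine charts suffice. For $d\ge2$, it is enough to treat one cell from Fact~\ref{f:cells}. Discard the part where $\xi_1-\xi_0\le n^{-2}$, which has volume $O(n^{-2})$. Split the rest of the base $V$ into the $O(\log n)$ sets $\{2^ln^{-2}<\xi_1-\xi_0\le2^{l+1}n^{-2}\}$, $l\ge0$. These have bounded complexity, so the induction hypothesis applies to each. Extend every resulting chart $\chi'$ by
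\[
\chi(z,t)=\bigl(\chi'(z),\ (1-t)\,\xi_0(\chi'(z))+t\,\xi_1(\chi'(z))\bigr).
\]
This map is injective and has bounded complexity. Its derivative is bounded by the chain rule, so it is Lipschitz on the convex set $(0,1)^d$. Its Jacobian is $\det D\chi'\cdot(\xi_1-\xi_0)\circ\chi'$, and the second factor varies by at most a factor of $2$. The number of charts and the uncovered volume each grow by a factor $O(\log n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:interp}}

By \eqref{eq:agree}, every disjoint family $\cQ$ of test sets satisfies
\begin{equation}\label{eq:d2}
\Delta_2(\lambda,\nu;\cQ)\lessapprox|\cQ|/n .
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:d2} and Cauchy--Schwarz, $\Delta_1(\lambda,\nu;\cD_j)\lessapprox\eta\wedge\sqrt{2^{jd}/n}$. If $d\le2p$, this is at most $2^{jp}n^{-1/2}$. If $d>2p$, a weighted geometric mean bounds it by $2^{jp}n^{-p/d}\eta^{1-2p/d}$. Apply Fact~\ref{f:dyadic}, noting that $2^{-Jp}\le n^{-p}$ is negligible.

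\paragraph{Part (b).}
For $Q\in\cD_j$ we have $\nu(Q)\gtrsim2^{-jd}$, so \eqref{eq:agree} gives $|\lambda(Q)-\nu(Q)|/(\lambda+\nu)(Q)\lessapprox\sqrt{2^{jd}/n}$. Hence
\[
\Delta_p(\lambda,\nu;\cD_j)^{1/p}\lessapprox n^{-\frac s{2s+d}}\wedge\sqrt{2^{jd}/n}.
\]
If $d\le2$, this is at most $2^jn^{-1/2}$. If $d>2$, the geometric mean with weights $1-2/d$ and $2/d$ bounds it by $2^jn^{-(s+1)/(2s+d)}$. Apply Lemma~\ref{lem:multi} with $I=J$.

\paragraph{Part (c).}
Let $g$ be the density of $\nu$. Put $q=\frac{2s+d}{s+d}\in(1,2)$, $h=n^{-1/(s+d)}$, $a=h^s$ and $H=\lfloor\log_2(1/h)\rfloor\le J$.

\emph{Step 1: the test sets.} For $Q\in\cD_k$, let $P_Q$ be the Taylor polynomial of $g$ at the center of $Q$, of degree less than $s$. Then $|g-P_Q|\le L_12^{-ks}$ on $Q$, for a constant $L_1>0$. Let $\Gamma=2L_1/(1-2^{-s})$ and define
\[
U_0=\Omega,\qquad U_{k+1}=\bigcup_{Q\in\cD_k}\{x\in Q:P_Q(x)\le\Gamma2^{-ks}\}.
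\]
These sets decrease with $k$, because $(\Gamma+L_1)2^{-s}+L_1\le\Gamma$. We have $g\lesssim2^{-ks}$ on $U_k$, and $g\ge L_12^{-ks}$ outside $U_{k+1}$.

For $k<H$ and $Q\in\cD_k$, the set $S_Q=Q\cap U_k\setminus U_{k+1}$ is cut out of $Q$ by at most two polynomial inequalities, and $g\asymp2^{-ks}$ on it. Apply Lemma~\ref{lem:charts} to $S_Q$ after rescaling $Q$ to $\Omega$, and scale back. We obtain $O(2^{-k})$-Lipschitz maps $\chi$, whose images we call the \emph{pieces of level $k$}. There are $\lessapprox2^{kd}$ pieces of level $k$, and they cover $U_k\setminus U_{k+1}$ except for a set $N_k$ of volume $O(1/n)$. Let $\cA_\nu$ consist of
\begin{itemize}
\item the sets $S_Q$;
\item the sets $Q\cap U_j$, for $Q\in\cD_j$ and $j\le H$;
\item the sets $\chi(R\cap(0,1)^d)$, for $\chi$ of level $k$ and $R\in\cD_i$ with $0\le i\le J-k$.
\end{itemize}
These sets have bounded complexity, and their number is $\lessapprox2^{Jd}$, hence at most $n^{d+1}$.

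Define $\lambda'$ by replacing $\lambda|_S$ with $\lambda(S)\nu(\cdot\,|\,S)$ on every piece $S$, and leaving $\lambda$ unchanged elsewhere.

\emph{Step 2: transport between pieces.} Put $b_k=\sqrt{2^{k(d-s)}/n}$. For $k\le H$ we have $2^{k(s+d)}\le n$, so $b_k\ge2^{kd}/n$. Since $\nu(U_k)\lesssim2^{-ks}$, \eqref{eq:agree} and Cauchy--Schwarz show that any family $\cQ$ of $\lessapprox2^{kd}$ disjoint test sets in $U_k$ satisfies
\begin{equation}\label{eq:bk}
\Delta_1(\lambda,\nu;\cQ)\le\theta|\cQ|+2\sqrt{\theta|\cQ|\nu(U_k)}\lessapprox b_k .
\end{equation}
Apply this to the pieces of level $k<H$, and to the sets $S_Q$ with $Q\in\cD_k$. Subtracting gives $|\lambda(N_k)-\nu(N_k)|\lessapprox b_k$, and therefore $(\lambda+\nu)(N_k)\lessapprox b_k$. It follows that $|\lambda'-\nu|(U_k\setminus U_{k+1})\lessapprox b_k$. Applying \eqref{eq:bk} to the sets $Q\cap U_H$ and using $\nu(U_H)\lesssim2^{-Hs}\asymp b_H$, we also get $|\lambda'-\nu|(U_H)\lessapprox b_H$.

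For $j\le H$ and $Q\in\cD_j$, every piece lies either inside or outside $Q\cap U_j$. Hence $\lambda'(Q\cap U_j)=\lambda(Q\cap U_j)$. Use \eqref{eq:bk} on $U_j$, and the preceding bounds on its complement. For $j>H$, use the preceding bounds on all of $\Omega$. In both cases,
\[
\Delta_1(\lambda',\nu;\cD_j)\lessapprox\max_{k\le j\wedge H}b_k .
\]
The sequence $2^{-kp}b_k$ is geometric, so Fact~\ref{f:dyadic} yields
\[
\Wp(\lambda',\nu)^p\lessapprox n^{-p}+\max_{k\le H}2^{-kp}b_k\lesssim n^{-1/2}+h^{p+s}\lesssim r_n^p .
\]

\emph{Step 3: transport within pieces.} Let $S$ be a piece of level $k$ with map $\chi$. The pullback of $\nu|_S$ has density $(g\circ\chi)|\det D\chi|$, which varies by a bounded factor. Apply Lemma~\ref{lem:multi} with $I=J-k$ to the pullbacks of $\lambda|_S$ and $\nu|_S$. Push forward by the $O(2^{-k})$-Lipschitz map $\chi$, and sum over pieces. This gives
\[
\Wp(\lambda,\lambda')^p\lessapprox2^{-Jp}+\sum_{j=1}^J2^{-jp}\Delta_p(\lambda,\nu;\cQ_j),
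\]
where $\cQ_j$ collects the images of the cubes of $\cD_{j-k}$ under all maps $\chi$ of levels $k<j$. This is a disjoint family of $\lessapprox2^{jd}$ test sets.

Fix $j$, write $r=2^{-j}$, and abbreviate $\Delta_p=\Delta_p(\lambda,\nu;\cQ_j)$. By closeness and \eqref{eq:d2},
\[
\Delta_q\lessapprox a,\qquad\Delta_2\lessapprox y(r):=r^{-d}/n .
\]
Let $h_1=n^{-1/(2s+d)}\ge h$, and note that $y(h)=a=h_1^{sq}$ and $y(h_1)=h_1^{2s}$. Each bound below is a power of $r$ on the stated range, so it suffices to evaluate it at the endpoints.

If $p\ge2$, then $\Delta_p\lessapprox a\wedge y(r)$. Using $a$ for $r\le h$ and $y(r)$ for $h\le r\le1$, we get $r^p\Delta_p\lessapprox h^{p+s}+1/n$.

If $p<2$, we use H\"older's inequality, viewing $\Delta_p^{1/p}$ as an $L^p$ norm for a measure of mass at most $2$.
\begin{itemize}
\item For $h_1\le r\le1$, we have $r^p\Delta_p\lessapprox r^py(r)^{p/2}\le h_1^{(s+1)p}+n^{-p/2}$.
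\item For $r\le h_1$ and $p\le q$, we have $r^p\Delta_p\lessapprox h_1^pa^{p/q}=h_1^{(s+1)p}$.
\item For $r\le h$ and $p>q$, we have $r^p\Delta_p\lessapprox h^pa=h^{p+s}$.
\item For $h\le r\le h_1$ and $p>q$, write $p=(1-\vartheta)q+2\vartheta$. Then $r^p\Delta_p\lessapprox r^pa^{1-\vartheta}y(r)^\vartheta\le h^{p+s}+h_1^{(s+1)p}$.
\end{itemize}
All these bounds are $O(r_n^p)$. Thus $\Wp(\lambda,\lambda')\lessapprox r_n$, and Step 2 completes the proof.\qed

\section{Proofs for Section~\ref{sec:holder}}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

By Fact~\ref{f:vc} and the triangle inequality, with probability at least $1-1/n$ the measures $\tilde\mu$ and $\mu$ $\theta$-agree on $\cS$, with $\theta\asymp\log n/n$. Let $\tilde f,f$ be their densities, and put $u=\tilde f-f$ and $w=\tilde f+f$.

Fix $0<v\le2L$ and $b\ge v$. Partition $\Omega$ into dyadic cubes of side $\asymp v^{1/s}$, small enough that on each of them $u$ and $w$ are within $v/4$ of their Taylor polynomials $P_u$ and $P_w$. We claim that each such cube $Q$ satisfies
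\begin{equation}\label{eq:vol}
\vol\bigl(Q\cap\{|u|\ge v,\ w\le b\}\bigr)\lesssim\theta b/v^2 .
\end{equation}
Indeed, $A=Q\cap\{P_u\ge3v/4,\ P_w\le5b/4\}$ belongs to $\cS$ and contains $Q\cap\{u\ge v,\ w\le b\}$. On $A$ we have $u\ge v/2$ and $w\le3b/2$. So \eqref{eq:agree} gives $v^2\vol(A)^2/4\le3\theta b\vol(A)$. The same argument applies to $-u$, which proves \eqref{eq:vol}.

Now let $q=\frac{2s+d}{s+d}$, and consider $\Delta_q(\tilde\mu,\mu)=\int|u|^qw^{1-q}$. Since $|u|\le w$, the region where $|u|<1/n$ contributes at most $1/n$. The rest is covered by $O(\log^2n)$ sets
\[
E=\{v\le|u|<2v,\ b/2<w\le b\},\qquad v\le b .
\]
Summing \eqref{eq:vol} over cubes gives $\vol(E)\lesssim\theta b\,v^{-(2s+d)/s}$. As $\vol(E)\le1$ and $0<q-1<1$, the contribution of $E$ is at most a constant times
\[
v^qb^{1-q}\vol(E)^{q-1}\lesssim\theta^{q-1}v^{q-(q-1)(2s+d)/s}=\theta^{s/(s+d)} .
\]
This proves the first bound.

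For $\cH^s_+$, let $M=\|u\|_\infty$, which we may assume positive. Take $v=M/2$, $b=2L$, and a cube $Q$ whose closure contains a maximizer of $|u|$. Then $7M/8\le\sup_Q|P_u|\le9M/8$. By equivalence of norms on polynomials of bounded degree, $P_u$ is $O(M)$-Lipschitz after rescaling $Q$ to $\Omega$. Hence $|P_u|\ge5M/8$, and so $|u|\ge v$, on a fixed fraction of $Q$. Now \eqref{eq:vol} gives $M^{d/s}\lesssim\theta/M^2$, that is, $M\lesssim\theta^{s/(2s+d)}$. Finally, $\Delta_p(\tilde\mu,\mu)\lesssim M^p$ because $w\ge2/L$.\qed

\subsection{Proof of Corollary~\ref{cor:brenier}}\label{app:brenier}

Let $\hat\kappa$ be the estimator of Theorem~\ref{thm:main}, for which $B\ge4$. Let $\cY$ and $\phi$ be the finite set and potential from the proof of Corollary~\ref{cor:cube}, with $\phi$ rescaled to the cost $\|x-y\|^2$. Define
\[
l_y(x)=\langle x,y\rangle-\tfrac12(\|y\|^2+\phi(y)),\qquad
\hat\varphi=\max_{y\in\cY}l_y,\qquad
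\varepsilon(x,y)=\hat\varphi(x)-l_y(x).
\]
Then $2\varepsilon$ is the reduced cost. So on the success event, $\iint\varepsilon\dd\hat\kappa_x\dd\mu\le n^{-4}$.

For all $z\in\R^d$ we have $\hat\varphi(z)\ge\hat\varphi(x)+\langle y,z-x\rangle-\varepsilon(x,y)$. Take $z=x\pm te_i$, where $e_i$ is a coordinate vector, and compare with the same inequalities for $\nabla\hat\varphi(x)$. For almost every $x$,
\[
|y_i-\partial_i\hat\varphi(x)|\le\frac{\hat\varphi(x+te_i)-2\hat\varphi(x)+\hat\varphi(x-te_i)}t+\frac{\varepsilon(x,y)}t .
\]
The second difference is nonnegative. Its integral over $\Omega$ is at most $2t^2$, because it telescopes in $x_i$ and $\hat\varphi$ is $1$-Lipschitz in each coordinate. Taking $t=n^{-2}$ and using that the density of $\mu$ is at most $L$, we get $\iint\|y-\nabla\hat\varphi(x)\|\dd\hat\kappa_x\dd\mu\lesssim n^{-2}$. Since $\Omega$ is bounded, $\hat T=\nabla\hat\varphi$ satisfies $\W_2(\hat T_\sharp\mu,\hat\kappa_\sharp\mu)\lesssim1/n$.

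The gradient of a convex function has zero Monge gap, so \eqref{eq:gap} proves the first claim. The second follows from a known stability bound \citep{Manole,BM}: under the stated assumption on $T^\star$, the Brenier map $\hat T$ from $\mu$ to any $\hat\nu$ satisfies $\|\hat T-T^\star\|_{L^2(\mu)}^2\le(\beta/\alpha)\W_2(\hat\nu,\nu)^2$.\qed

\section{Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:tv}}\label{app:lower}

We use the usual bump constructions for distribution estimation, as in \citet{NWB}, but place them in the source. The additional point is that a good kernel moves little mass, so it cannot erase the difference between two candidate sources.

Divide $[0,1/2]^d$ into $M\ge32$ cubes of side $h$ with centers $z_i$, so that $M\asymp h^{-d}$. Let $\zeta_i^\pm$ be rescaled copies of a fixed smooth probability density, supported in the closed balls of radius $h/16$ about $z_i\pm he_1/4$. These balls are at distance at least $3h/8$ from each other. For $\omega\in\{\pm1\}^M$ and small $u>0$, put
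\[
\mu_\omega=\nu+\frac{au}{2M}\sum_{i=1}^M\omega_i(\zeta_i^+-\zeta_i^-).
\]
We use two choices of the known target $\nu$, each with its own error scale $\varepsilon$:
\begin{itemize}
\item[(A)] $a\in(0,1]$ and $\nu=(1-a)\nu_0+\frac a{2M}\sum_i(\zeta_i^++\zeta_i^-)$, where $\nu_0$ is a fixed smooth density supported in $[3/4,1]^d$. Here $\varepsilon=h(au)^{1/p}$.
\item[(B)] $a=1$ and $\nu$ is uniform on $\Omega$. Here $\varepsilon=hu$.
\end{itemize}

\begin{lemma}\label{lem:lower}
There is $c_0=c_0(d,p)>0$ such that, in both cases, if $u\le c_0$ and $nau^2\le c_0M$, then every estimator has $\max_\omega\E[\cE_p(\hat\kappa;\mu_\omega,\nu)]\gtrsim\varepsilon$. The same bound holds for estimating $\mu_\omega$ under $\Wp$.
\end{lemma}

\begin{proof}
We have $\Wp(\mu_\omega,\nu)\lesssim\varepsilon$. In case (A), move the excess mass between paired balls. In case (B), apply Fact~\ref{f:linear} in each cube.

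Let $\omega,\omega'$ differ in at least $M/8$ coordinates, and put $\sigma=\mu_\omega-\mu_{\omega'}$. Let $A$ be the union of the balls on which $\sigma$ is positive. Then $\sigma(A)\ge au/8$ and $|\sigma|\lesssim u\,\mu_\omega$. Suppose that a kernel $\kappa$ has error at most $c_1\varepsilon$ for both sources, where $c_1\le1$. Then $\iint\|x-y\|^p\dd\kappa_x\dd\mu_\omega\lesssim\varepsilon^p$. For every bounded function $\phi$,
\begin{equation}\label{eq:lb}
\sigma(\phi)\lesssim|(\kappa_\sharp\mu_\omega-\nu)(\phi)|+|(\kappa_\sharp\mu_{\omega'}-\nu)(\phi)|+u\iint|\phi(x)-\phi(y)|\dd\kappa_x(y)\dd\mu_\omega(x).
\end{equation}

In case (A), let $\phi$ be the indicator of the $h/8$-neighborhood of $A$. Then $|\phi(x)-\phi(y)|\le(8\|x-y\|/h)^p$ whenever $x$ is in the support of $\nu$. So \eqref{eq:lb} gives $au\lesssim(c_1^p+u)(\varepsilon/h)^p=(c_1^p+u)au$. In case (B), let $\phi=[h/8-\operatorname{dist}(\cdot,A)]_+$, which is $1$-Lipschitz. Then \eqref{eq:lb} gives $hu\lesssim(c_1+u)hu$. Both conclusions are false when $c_1$ and $u$ are small. Hence no kernel has error at most $c_1\varepsilon$ for both sources. The same test functions show directly that $\Wp(\mu_\omega,\mu_{\omega'})\gtrsim\varepsilon$.

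By the Varshamov--Gilbert bound, there are at least $2^{M/8}$ sign vectors at pairwise Hamming distance at least $M/8$. Also $\mathsf{D}_{\mathrm{KL}}(\mu_\omega^{\otimes n}\|\nu^{\otimes n})\le n\chi^2(\mu_\omega\|\nu)\lesssim nau^2$. For small $c_0$, Fano's inequality shows that every rule for identifying $\omega$ in this family errs with average probability at least $1/2$ \citep[Chapter 2]{Tsybakov}. Both claims follow.
\end{proof}

It remains to choose the parameters. Below, $c$ is a sufficiently small constant.
\[
\begin{array}{c|c|c|c|c|c}
\text{class}&\text{case}&h\asymp&a&u&\varepsilon\asymp\\\hline
\cH^s_+&\text{(B)}&n^{-1/(2s+d)}&1&ch^s&n^{-(s+1)/(2s+d)}\\
\cH^s_+&\text{(B)}&1&1&cn^{-1/2}&n^{-1/2}\\
\cH^s&\text{(A)}&n^{-1/(s+d)}&ch^s&c&n^{-(1+s/p)/(s+d)}\\
\cH^s&\text{(A)}&1&c&cn^{-1/2}&n^{-1/(2p)}\\
\cP(\Omega)&\text{(A)}&(n\eta^2)^{-1/d}&1&c\eta&n^{-1/d}\eta^{1/p-2/d}
\end{array}
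\]
Every row satisfies the hypotheses of Lemma~\ref{lem:lower}. The bumps add $O(uh^{-s})$ to the H\"older norm in case (B), and $O(ah^{-s})$ in case (A). So in the first four rows, $\nu$ and all $\mu_\omega$ lie in the stated class once $L\ge L_0(d,s)$. Since $\cH^s_+\subset\cH^s$, these rows prove the lower bounds of Theorem~\ref{thm:main}.

In the last two rows, $\|\mu_\omega-\nu\|_\tv\le\eta$, so $\tilde\mu=\nu$ is a valid pilot for every $\omega$. These rows prove the lower bound of Theorem~\ref{thm:tv} for $d\le2p$ and $d>2p$, respectively.\qed

\end{document}
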